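# Too close to call: Exponentially small temperatures in the unfolding of Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding Iterative Hard Thresholding (IHT) into a trainable network requires a differentiable substitute for its selection step. Mohammad-Taheri, Colbrook and Brugiapaglia proved that Soft-IHT, obtained from softsort, follows IHT when its temperature is small compared with the minimum gap between the sorted entries. One might hope that noise and the restricted isometry property make this gap inverse polynomial in the depth $n$. We show that they do not. We construct a nearly orthogonal matrix of size $O(n)$ and a ball of measurements, of inverse polynomial radius, on all of which the temperature must be smaller than $2^{-n/3}$. This holds for softsort and for a broad class of alternatives. Moreover, every locally Lipschitz network that reproduces the output of IHT on this example up to a small constant relative error has an exponentially large mean-square Jacobian. Conversely, under restricted isometry and Gaussian noise, a temperature of order $2^{-O(n)}$ always suffices, up to a quasi-polynomial factor. For well-conditioned matrices, the worst-case cost lies between one third of a bit and one bit of precision per layer.

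## 1. Introduction

Algorithm unrolling turns the iterations of a sparse recovery method into the layers of a neural network [7]. Part of its appeal is that the network may inherit the guarantees of the algorithm. For greedy methods such as *Iterative Hard Thresholding* (IHT) [4], the discontinuous selection step must first be smoothed, and one must then show that the smoothed iteration stays close to the original.

Mohammad-Taheri, Colbrook and Brugiapaglia [11] carried out this program with *softsort* [15]. They proved that the resulting *Soft-IHT* approximates $n$ iterations of IHT if the temperature $\tau$ is small compared with the *global min-gap*, the smallest difference between two entries sorted during the run. The gap is not estimated in [11], although it is observed there to shrink with the depth. Since very low temperatures obstruct training, its size limits the use of the guarantee.

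In this paper we ask whether the gap condition can be replaced by an inverse polynomial bound on $\tau$, through a finer analysis, a different relaxation of sorting, or the presence of noise. The answer is negative, and we determine the correct exponential order.

### 1.1. Main contributions

1. We construct a nearly orthogonal matrix on which IHT performs a binary search on the measurement noise. For every input in a ball of inverse polynomial radius, the gap is below $2^{-n/3}$, and Soft-IHT fails to follow IHT at every temperature above $2^{-n/3}$ (Theorem 3.3). The proof uses only two elementary properties of softsort.
2. We show that a change of architecture does not help. Any locally Lipschitz map approximating the last iterate on this example has a root-mean-square Jacobian of size $2^{\Omega(n)}$ (Theorem 3.4).
3. We prove a gap-free guarantee of matching exponential order under the restricted isometry property and Gaussian noise (Theorem 3.5).

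### 1.2. A look at the literature

The closest work is [11], which gives sufficient conditions on the temperature and proposes a comparison of sorting relaxations as future work. Alternatives to softsort, with results on their smoothness or accuracy, appear in [2, 13, 14, 17, 19]. These results concern one application of the sorting operator. Le [8] bounds from below the curvature created by smoothing a single jump, and Metz et al. [10] discuss exploding gradients in unrolled chaotic systems. In our example every linear step is a strong contraction. The sensitivity comes from the number of selection boundaries.

Our noise model is that of smoothed analysis [18]. In binary optimization, noise typically creates an inverse polynomial gap between the best two solutions [3]. Theorem 3.3 shows that the analogous statement fails along the trajectory of IHT. The smoothed analysis of compressed sensing in [1] concerns a different question, namely recovery with a randomly perturbed matrix. We know of no earlier lower bound, robust to noise, on the precision needed to unfold IHT, nor of an earlier estimate of its min-gap under noise.

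Several ideas in the proofs are classical. Clocked simulation of circuits by symmetric threshold networks appears in [12], and analog-to-digital conversion by symmetric networks in [20]. Our circuit is a successive approximation converter (see [5]), and its failure under smoothing is a form of metastability [9]. The additional difficulty here is that the circuit must become exponentially more precise than its noisy components. In Theorem 3.5, we control an adaptive choice by its entropy, as in [16], and couple this estimate across scales.

### 1.3. Notation

All vectors and matrices are real. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\infty\to\infty}$ for the largest absolute row sum. The indicator vector of $S$ is $\mathbf 1_S$, the all-one vector is $\mathbf 1$, and $\odot$ is the entrywise product.

The restricted isometry constant $\delta_s(A)$ is the least $\delta$ such that $(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$ for all $s$-sparse $x$. We denote by $\xi$ a standard Gaussian vector. We will use the standard fact that the laws of $\sigma\xi$ and $\sigma\xi+d$ are at total variation distance at most $\|d\|/(2\sigma)$. Tildes mark the variables of Soft-IHT.

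### 1.4. Outline of the paper

Section 2 recalls the algorithms and the min-gap. Section 3 states the results and sketches their proofs, and Section 4 lists open questions. Complete proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. IHT and Soft-IHT

Let $A\in\mathbb R^{m\times N}$ have unit columns, let $y\in\mathbb R^m$, and let $1\le k<N$. Throughout, we consider IHT with unit step size and zero initialization. Put
$$b=A^\top y,\qquad E=I-A^\top A .$$
For $v\in[0,\infty)^N$, let $S(v)$ index the $k$ largest entries of $v$, with ties broken by any fixed rule, and let $q(v)=\mathbf 1_{S(v)}$. The iteration is
$$u^{(t)}=b+Ex^{(t-1)},\qquad x^{(t)}=q(|u^{(t)}|)\odot u^{(t)},\qquad x^{(0)}=0. \tag{IHT}$$
Soft-IHT replaces $q$ by a relaxed mask $\tilde q$:
$$\tilde u^{(t)}=b+E\tilde x^{(t-1)},\qquad \tilde x^{(t)}=\tilde q(|\tilde u^{(t)}|)\odot\tilde u^{(t)},\qquad \tilde x^{(0)}=0. \tag{Soft-IHT}$$
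In [11], the mask is the sum of the first $k$ rows of the softsort matrix:
$$\tilde q_i(v)=\sum_{l\in S(v)}\frac{e^{-|v_l-v_i|/\tau}}{Z_l},\qquad Z_l=\sum_{j=1}^Ne^{-|v_l-v_j|/\tau}. \tag{2.1}$$

### 2.2. The min-gap issue

The global min-gap of IHT is
$$g^{(1:n)}=\min_{t\in[n]}\ \min_{i\ne l}\ \Big||u_i^{(t)}|-|u_l^{(t)}|\Big| .$$
The Soft-IHT theorem of [11] gives $\max_{t\le n}\|x^{(t)}-\tilde x^{(t)}\|\le\epsilon$ provided that
$$0<\epsilon<\frac{g^{(1:n)}}{2\|E\|},\qquad \tau\le\frac{g^{(1:n)}-2\|E\|\epsilon}{\log(C^{(n)}/\epsilon)}, \tag{2.2}$$
for an explicit constant $C^{(n)}$.

It is easy to produce a single input with a tiny gap. It is less clear whether a tiny gap can survive a random perturbation of the input. We therefore study all inputs near a given $y_0$, as well as the random inputs
$$y=y_0+\sigma\xi . \tag{2.3}$$

## 3. The temperature needed to unfold IHT

### 3.1. Soft masks

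We first isolate the properties of softsort used in the lower bound. Define the isolation of the $i$th entry of $v$ by
$$d_i(v)=\min\{|v_i-v_l|:\ l\ne i,\ \{i,l\}\cap S(v)\neq\emptyset\}.$$

**Definition 3.1.** Let $B\ge1$ and $\tau>0$. A map $\tilde q:[0,\infty)^N\to\mathbb R^N$ is a *$(B,\tau)$-soft mask* if the following hold for all $v,i,l$.

(a) *Isolated entries are treated accurately:* $|\tilde q_i(v)-q_i(v)|\le B\,(\tau/d_i(v))^2$ whenever $d_i(v)>0$.

(b) *Close entries are treated alike:* $|\tilde q_i(v)-\tilde q_l(v)|\le B|v_i-v_l|/\tau$.

**Proposition 3.2 (Examples of soft masks).**

(i) *The mask (2.1) is an $(N,\tau)$-soft mask. It also satisfies $|\tilde q_i(v)-q_i(v)|\le Ne^{-d_i(v)/\tau}$.*

(ii) *Let $\Phi:\mathbb R\to[0,1]$ be $1$-Lipschitz, with $\Phi(-s)\le s^{-2}$ and $1-\Phi(s)\le s^{-2}$ for $s>0$. Put $\tilde q_i(v)=\Phi((v_i-\vartheta)/\tau)$, where $\vartheta=\vartheta(v)$ is chosen so that $\sum_i\tilde q_i(v)=k$. Then $\tilde q$ is a $(4N,\tau)$-soft mask.*

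The proof is in Appendix A. Part (ii) covers the logistic mask, LapSum [2, 19], and the Euclidean projection of $v/\tau$ onto the convex hull of the $k$-element indicator vectors.

### 3.2. Exponentially small temperatures are necessary

**Theorem 3.3 (Soft-IHT needs an exponentially small temperature).** *Let $n\ge25$ and $B\ge1$, and set*
$$J=\lceil n/3\rceil,\qquad k=4J+3,\qquad N=n+8J+3\le4n,\qquad \rho=N^{-24}B^{-3}.$$
*There are a matrix $A\in\mathbb R^{N\times N}$, with unit columns and $\delta_N(A)\le N^{-5}$, and a vector $y_0$ with $\|y_0\|\le2\sqrt N$, with the following properties. They hold for every $y$ with $\|A^\top(y-y_0)\|_\infty\le\rho$, and in particular whenever $\|y-y_0\|\le\rho$.*

(i) *The nonzero entries of $x^{(1)},\dots,x^{(n)}$ are within $N^{-5}$ of $1$, and*
$$g^{(1:n)}\le5\rho\,2^{-n/3}.$$

(ii) *For every $\tau>20B\rho\,2^{-n/3}$, Soft-IHT with any $(B,\tau)$-soft mask satisfies*
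$$\max_{t\in[n]}\|x^{(t)}-\tilde x^{(t)}\|_\infty>\frac1{10}.$$

*Proof (sketch).* The complete proof is in Appendix B.

- Every third iteration, two coordinates compete for the last place in the support. The outcome is read in the next iteration and stored in the one after.
- The stored coordinate lowers the winner by an amount that roughly halves in each round. This binary search drives the two competitors together, whatever their initial difference.
- Since $E$ is symmetric, a coordinate that reads the outcome also feeds its own noise back to the competitors. Hard thresholding sets the reader to zero before the next comparison, which removes this feedback exactly.
- A soft mask that follows IHT repeats the search accurately. It eventually meets a difference that property (b) prevents it from resolving. ∎

For softsort we take $B=N$, so that $\rho=N^{-27}$. We have not optimized the polynomial factors. The small gap in the example lies between the $k$th and $(k+1)$st entries. Hence restricting the minimum in $g^{(1:n)}$ to the selection boundary would not avoid it.

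### 3.3. Other architectures

Theorem 3.3 concerns layerwise approximation, as does (2.2). A general network need only match the final output, and it may be trained on the very distribution on which it is tested. The next result covers this case.

**Theorem 3.4 (Accurate surrogates have exploding gradients).** *Take the instance of Theorem 3.3, and let $y$ follow (2.3) with $\sigma=\rho/N$. Let $F:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz, with $\Gamma=(\mathbb E\|DF(y)\|^2)^{1/2}<\infty$. Then*
$$\mathbb E\|F(y)-x^{(n)}(y)\|^2\ \ge\ \frac1{40}\Big(\frac n3-\log_2\big(10^4N(1+\sigma\Gamma)\big)\Big).$$

*Proof (sketch).* The output stores the bits of the binary search. A translation of length $O(\rho2^{-j})$ flips the $j$th bit with constant probability. A map with a smaller Jacobian than this requires must make a constant error on that bit. See Appendix C. ∎

On the inputs of Theorem 3.3 we have $\|x^{(n)}\|^2\le2n$. A mean-square error of $n/240$ is thus a constant relative error, and it already forces $1+\sigma\Gamma\ge2^{n/6}/(10^4N)$. This applies in particular to the IHT-Net of [11], with any weights, temperature and number of layers.

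### 3.4. Exponentially small temperatures are sufficient

A union bound over all support histories gives a gap estimate with an exponent of order $nk\log(eN/k)$. The true loss per iteration is independent of both $k$ and $N$.

**Theorem 3.5 (A gap-free guarantee for Soft-IHT).** *Let $A\in\mathbb R^{m\times N}$ have unit columns and $\delta_{3k}(A)\le1/3$. Put $\nu=1$ if $\delta_N(A)\le1/3$, and $\nu=25$ otherwise. Let $y$ follow (2.3) with arbitrary $y_0$ and $\sigma>0$. Let $n\ge1$, $\alpha\in(0,1]$ and $p\in(0,1/2]$. There is a constant $C_\alpha$, depending only on $\alpha$, such that the following hold with probability at least $1-p$.*

(i) *The min-gap satisfies*
$$g^{(1:n)}\ \ge\ g_*:=\sigma\,2^{-(1+\alpha)\nu n-C_\alpha\log^2(nN/p)} .$$

(ii) *For every $0<\epsilon\le g_*/2$ and every $0<\tau\le g_*/\big(2\log(6N^2\|y\|/\epsilon)\big)$, Soft-IHT with the mask (2.1) satisfies*
$$\max_{t\in[n]}\|x^{(t)}-\tilde x^{(t)}\|\le\epsilon .$$

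*Proof (sketch).* We study the entropy of the support history, given $y$ to a precision of $a$ bits.

- One iteration adds at most $\nu$ bits of entropy for each linearly independent near-tie at that precision.
- Confining independent linear forms to short intervals costs entropy. Hence the number of near-ties, summed over all sufficiently finer scales, is controlled by the entropy already present.
- Together, these facts show that entropy moves toward finer scales at speed at most $(1+\alpha)\nu$. Beyond that front the history is predictable, and ordinary anti-concentration applies.

See Appendix D. ∎

To compare the two bounds, consider matrices with $\delta_N(A)\le1/3$, with $N$ and $\|y_0\|/\sigma$ polynomial in $n$. A temperature $\sigma2^{-(1+o(1))n}$ suffices with high probability on every such instance. On the instance of Theorem 3.3, every temperature above $\sigma2^{-(1/3-o(1))n}$ fails with high probability.

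**Remark 3.6.** The small gap also occurs for underdetermined systems. Replace $A$ by $\operatorname{diag}(A,A')$ and $y_0$ by $(y_0,0)$, where $A'$ is any wide matrix with unit columns. The new coordinates of $u^{(t)}$ have modulus at most $\rho$ and are never selected, so Theorem 3.3(i) persists. The restricted isometry constants are at most $\max\{N^{-5},\delta_s(A')\}$.

**Remark 3.7.** Our lower bounds concern the approximation of IHT, which is the subject of (2.2). The signal $A^{-1}y_0$ has $N\le3k$ entries of comparable size and is not $k$-sparse. The results do not exclude recovery guarantees for smooth networks that are proved without following IHT.

## 4. Conclusions and future research

In the worst case, following $n$ iterations of IHT requires a temperature of order $2^{-\Theta(n)}$, even with noisy measurements and a nearly orthogonal matrix. Other soft masks face the same lower bound, and other architectures pay with exponentially large gradients.

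We have not determined the constant in the exponent, which lies between $1/3$ and $1$ for well-conditioned matrices. Our construction uses the unit step size, for which $E$ has zero diagonal, and damped steps would require a different circuit. It also remains open whether the phenomenon persists at a constant signal-to-noise ratio, and whether it occurs for CoSaMP or subspace pursuit.

## Appendix A. Proof of Proposition 3.2

(i) Write $d=d_i(v)$ and note that $Z_l\ge1$. If $i\notin S(v)$, then $0\le\tilde q_i\le ke^{-d/\tau}$. If $i\in S(v)$, then
$$1-Ne^{-d/\tau}\le 1/Z_i\le\tilde q_i\le1+ke^{-d/\tau}.$$
This proves the exponential bound. Property (a) follows from $e^{-s}\le s^{-2}$. Property (b) follows because each function $s\mapsto e^{-|v_l-s|/\tau}/Z_l$ is $(1/\tau)$-Lipschitz.

(ii) Property (b) is immediate. Let $i\notin S(v)$ and $d=d_i(v)>0$. If $\vartheta\ge v_i+d/2$, then $\tilde q_i\le4\tau^2/d^2$. Otherwise $v_l-\vartheta>d/2$ for all $l\in S(v)$, so
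$$\tilde q_i\le\sum_{l\in S(v)}(1-\tilde q_l)\le4k\tau^2/d^2 .$$
For $i\in S(v)$, apply the same argument to $1-\tilde q$ and the complement of $S(v)$. ∎

## Appendix B. Proof of Theorem 3.3

Note that $N\ge100$ and $n\le N/3$. We call $t=3j-2$ a *measuring time*, $t=3j-1$ a *reading time*, and $t=3j$ a *storing time*.

### B.1. An integer network

Put $\Delta=6k+8$. The $N$ coordinates and their biases $\beta_i$ are as follows.

| Role | Coordinates | Bias |
|---|---|---|
| comparators | $c_+,c_-$ | $0$ |
| readers | $r_{j,+},r_{j,-}$ for $j\in[J]$ | $2$ |
| latches | $\ell_{j,+},\ell_{j,-}$ for $j\in[J]$ | $4$ |
| fillers | $f_1,\dots,f_{4J}$ | $-2$ |
| clock | $\kappa_1$ | $\Delta$ |
| clock | $\kappa_t$ for $2\le t\le n$ | $-\Delta(2(n-t)+1)$ |
| anchor | $a$ | $\Delta(2n+3)$ |

The fillers keep the support size constant. Let $F_1=\emptyset$, and for $t\ge2$ let $F_t$ consist of the first $4J+1-\lceil t/3\rceil$ fillers. For $2\le t\le n$, the following coordinates are called *blocked at time $t$*:

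- the comparators, unless $t$ is a measuring time;
- the readers $r_{j,\pm}$, unless $t=3j-1$;
- the latches $\ell_{j,\pm}$, if $t<3j$.

Define a symmetric matrix $W$ by the following rules, with all other entries equal to zero.

1. For $j\in[J]$ and $s=\pm$, put $W(c_s,r_{j,-s})=W(r_{j,s},\ell_{j,-s})=W(\ell_{j,+},\ell_{j,-})=-6$.
2. For $2\le t\le n$, put $W(\kappa_{t-1},i)=-6$ if $i$ is blocked at time $t$, and $W(\kappa_{t-1},i)=6$ if $i\in F_t$. Also put $W(\kappa_1,r_{1,\pm})=6$.
3. Put $W(\kappa_t,\kappa_{t+1})=2\Delta(n-t)$ for $t<n$, and $W(a,\kappa_1)=-2\Delta n$.

Since $\Delta\le6N$, both $\|W\|_{\infty\to\infty}$ and $\|\beta\|_\infty$ are at most $9N^2\le N^3/10$.

Given signs $s_1,\dots,s_J$, let $M_j=\{\ell_{i,s_i}:i\le j\}$. The intended supports are $S_0=\emptyset$ and $S_t=\{a,\kappa_t\}\cup F_t\cup V_t$. Here $V_1$ consists of $c_{s_1}$, all readers and all latches, while for times $t\ge2$,
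$$V_{3j-2}=\{c_{s_j}\}\cup M_{j-1},\qquad V_{3j-1}=\{r_{j,s_j}\}\cup M_{j-1},\qquad V_{3j}=M_j .$$
Each $S_t$ with $t\ge1$ has exactly $k$ elements. Define the *fields* $\phi^{(t)}=\beta+W\mathbf 1_{S_{t-1}}$.

**Lemma B.1.** *At a measuring time both comparators have field $0$. Apart from these, every coordinate outside $S_t$ has field at most $-2$. Within $S_t$, readers have field $2$, latches and fillers have field $4$, the clock coordinate has field in $[8,2\Delta]$, and the anchor has field at least $3\Delta$.*

*Proof.* At $t=1$ the fields are the biases. Let $t\ge2$. The claims for the anchor and the fillers are immediate.

Adding the anchor's contribution to the bias of $\kappa_1$ gives $-\Delta(2n-1)$, which is the general formula for the clock biases at index $1$. Adding the contribution of $\kappa_{t-1}$ then gives $\Delta$ at $\kappa_t$ and at most $-\Delta$ at every other clock coordinate. The remaining contributions have total modulus at most $6k=\Delta-8$.

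A blocked coordinate receives $-6$ from $\kappa_{t-1}$ and no positive contribution. Its field is therefore at most $-2$. It remains to treat the unblocked coordinates.

*Comparators.* At a measuring time, $S_{t-1}$ contains no reader, so both fields are $0$.

*Readers.* At time $3j-1$, the coordinate $c_{s_j}$ contributes $-6$ to $r_{j,-s_j}$ and nothing to $r_{j,s_j}$. For $j\ge2$ there is no other contribution. For $j=1$, the contribution $-6$ from a latch cancels the contribution $6$ from $\kappa_1$.

*Latches.* At a time $t\ge3j$, the latch $\ell_{j,s_j}$ receives no contribution. The latch $\ell_{j,-s_j}$ receives $-6$, from $r_{j,s_j}$ if $t=3j$ and from $\ell_{j,s_j}$ if $t>3j$. ∎

### B.2. The instance

Set
$$w=N^{-8},\qquad\gamma=\frac{w}{20N},\qquad R_j=2\rho\Big(\frac{1+5w}2\Big)^{j-1}\le5\rho2^{-j}\quad(j\in[J]).$$
Let $\Omega$ be the symmetric matrix whose nonzero entries are given by $\Omega(c_s,\ell_{j,s})=-R_j/2$. Then $\|\Omega\|_{\infty\to\infty}\le3\rho$.

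Choose offsets $o_i$ as follows. Both comparators have offset $0$. The other coordinates have distinct positive multiples of $1/(4N)$ that are smaller than $1/4$. Define
$$E=wW+\Omega,\qquad A=(I-E)^{1/2},\qquad y_0=A^{-1}\big(\mathbf 1+w(\beta+o)\big).$$
The matrix $E$ is symmetric with zero diagonal, and $\|E\|\le\|E\|_{\infty\to\infty}\le N^{-5}$. Thus $A$ has unit columns, $\delta_N(A)\le N^{-5}$, and $\|y_0\|\le2\sqrt N$. The hypothesis on $y$ reads $\|b-\mathbf 1-w(\beta+o)\|_\infty\le\rho$.

Suppose that vectors $x,e$ satisfy $\|x\|_\infty\le2$ and $\|x-\mathbf 1_{S_{t-1}}-e\|_\infty\le2N^{-5}$. Then
$$\big\|b+Ex-\mathbf 1-w(\phi^{(t)}+o+We)\big\|_\infty\le\rho+\frac{w}{5N^2}+6\rho\le\gamma. \tag{B.1}$$
If moreover $\|We\|_\infty\le2$, it follows that $\|b+Ex-\mathbf 1\|_\infty\le N^{-5}$.

Call $i$ and $l$ *neighbors* if $E_{il}\ne0$. The neighbors of $\ell_{i,s_i}$ are $r_{i,-s_i}$, $\ell_{i,-s_i}$, $c_{s_i}$, and the $\kappa_t$ with $t\le3i-2$. The neighbors of a comparator are readers, latches, and clock coordinates $\kappa_t$ with $3\nmid t$. Hence:

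> **(Insulation)** No element of $M_j$ has a neighbor in $S_{3j-1}$. Every neighbor of a comparator in $S_{3j}$ belongs to $M_j$.

### B.3. Proof of part (i)

We show by induction that $x^{(t)}$ has support $S_t$ and that $\|u^{(t)}-\mathbf 1\|_\infty\le N^{-5}$. The signs $s_j$ are determined along the way.

Apply (B.1) to $x^{(t-1)}$ with $e=0$, and use Lemma B.1. If $t$ is not a measuring time, the $k$ largest entries of $u^{(t)}$ are those in $S_t$. If $t=3j-2$, the comparators occupy ranks $k$ and $k+1$, below the other $k-1$ elements of $S_t$. We then define $s_j$ so that IHT selects $c_{s_j}$. This completes the induction.

Let $\theta_j=u^{(3j-2)}_{c_+}-u^{(3j-2)}_{c_-}$, so that $s_j\theta_j=|\theta_j|$. By insulation, $x^{(3j)}_\ell=b_\ell$ exactly for every $\ell\in M_j$, and only these coordinates affect the next comparison. Therefore
$$\theta_1=b_{c_+}-b_{c_-},\qquad\theta_{j+1}=\theta_j-s_j\frac{R_j}2\,b_{\ell_{j,s_j}}. \tag{B.2}$$
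We have $|\theta_1|\le R_1$, and $b_\ell\in[1,1+5w]$ for every latch. If $|\theta_j|\le R_j$, then
$$-(1+5w)R_j/2\le s_j\theta_{j+1}\le R_j/2 .$$
Thus $|\theta_j|\le R_j$ for all $j\in[J]$. Since $3J-2\le n$, we obtain $g^{(1:n)}\le R_J\le5\rho2^{-n/3}$. ∎

### B.4. Proof of part (ii)

Assume that $\|x^{(t)}-\tilde x^{(t)}\|_\infty\le1/10$ for all $t\in[n]$. We will show that $\tau\le4BR_J$. Write $\tilde q^{(t)}=\tilde q(|\tilde u^{(t)}|)$, and define $\tilde\theta_j$ from $\tilde u$ as $\theta_j$ was defined from $u$.

**Part I: each comparison must be resolved.** Suppose that at time $3j-2$ both comparator entries of $\tilde u$ lie in $[0.9,1.1]$. The mask is then at least $0.8/1.1$ at $c_{s_j}$ and at most $0.1/0.9$ at $c_{-s_j}$. These values differ by more than $1/2$, so property (b) gives
$$\tau\le2B|\tilde\theta_j|. \tag{B.3}$$
Since $\tilde u^{(1)}=u^{(1)}$, the case $j=1$ yields $\tau\le4B\rho$. Consequently
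$$\chi:=B\frac{\tau^2}{\gamma^2}\le\frac{1600}{N^6}\,\frac\tau B\le\frac{\tau}{4B}\le\rho. \tag{B.4}$$

**Part II: all other mask entries are accurate.** We claim that for every $t\in[n]$,
$$\|\tilde u^{(t)}-\mathbf 1\|_\infty\le N^{-5},\qquad|\tilde q^{(t)}_i-\mathbf 1_{S_t}(i)|\le\chi, \tag{B.5}$$
where the second bound excludes the comparators at measuring times. We argue by induction. Note that (B.5) gives $|\tilde x_i^{(t)}-\mathbf 1_{S_t}(i)|\le2N^{-5}$ for the same $i$.

Suppose first that $t$ is not a reading time. Then (B.1) applies to $\tilde x^{(t-1)}$ with $e=0$. The numbers $w(\phi_i^{(t)}+o_i)$ are at mutual distance at least $w/(4N)=5\gamma$, except possibly for the pair of comparators. That pair is unselected unless $t$ is a measuring time. Hence every coordinate covered by (B.5) has hard mask $\mathbf 1_{S_t}(i)$ and isolation at least $\gamma$. Property (a) gives the claim.

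Suppose now that $t$ is a reading time. By our assumption on the iterates, (B.1) applies with a vector $e$ supported on the comparators and satisfying $\|e\|_\infty\le1/9$. The vector $We$ has modulus at most $2/3$ on readers and at most $4/3$ on clock coordinates. It vanishes elsewhere. By Lemma B.1, the entries of $\phi^{(t)}+o+We$ are

- negative outside $S_t$;
- in $[1,3]$ at the selected reader;
- equal to $4+o_i$ at the selected latches and fillers;
- in $[6,2\Delta+2]$ at the selected clock coordinate;
- at least $3\Delta$ at the anchor.

The hard mask is again $\mathbf 1_{S_t}$, and all isolations are at least $\gamma$. This proves (B.5).

**Part III: the last comparison.** Let $t=3J-2$. Neither $t-2$ nor $t-1$ is a measuring time. At both times, (B.5) bounds the entries of $\tilde x$ outside the intended support by $2\chi$.

For $\ell\in M_{J-1}$, insulation now gives
$$|\tilde u^{(t-1)}_\ell-b_\ell|\le2\chi\|E\|_{\infty\to\infty}\le\chi,$$
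and hence $|\tilde x_\ell^{(t-1)}-x_\ell^{(t-1)}|\le3\chi$. By the second insulation statement, $\tilde x^{(t-1)}$ and $x^{(t-1)}$ differ by at most $3\chi$ on every neighbor of a comparator. Thus
$$|\tilde\theta_J-\theta_J|\le6\chi\|E\|_{\infty\to\infty}\le\chi .$$
By (B.3) and (B.4), $\tau\le2B(R_J+\chi)\le2BR_J+\tau/2$. We conclude that $\tau\le4BR_J\le20B\rho2^{-n/3}$. ∎

## Appendix C. Proof of Theorem 3.4

Let $\mathcal G=\{y:\|A^\top(y-y_0)\|_\infty\le\rho\}$. Each coordinate of $b$ has variance $\sigma^2$, so $\mathbb P(y\notin\mathcal G)\le2Ne^{-N^2/2}\le10^{-3}$.

Let $d=A^{-1}\mathbf 1_{\{c_+\}}$, so that $\|d\|\le2$. Translating $y$ along $d$ changes only $b_{c_+}$. Conditionally on the other coordinates of $b$, the variable $\theta_1$ is Gaussian with standard deviation $\sigma/\|d\|$. Its density is therefore at most $1/\sigma$.

Fix an integer $j$ such that
$$\log_2\big(5000N(1+\sigma\Gamma)\big)\le j\le n/3. \tag{C.1}$$
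Then $R_j\le10^{-3}\sigma$ and $R_j\Gamma\le10^{-3}$. Put $y'=y+R_jd$. The laws of $y$ and $y'$ are at total variation distance at most $10^{-3}$.

**Part I: the translation flips the $j$th bit.** Fix the coordinates of $b$ other than $b_{c_+}$, each within $\rho$ of its mean. Run the recursion (B.2) for all $\theta_1\in[-R_1,R_1]$, with $s_i$ the sign of $\theta_i$. The signs $s_1,\dots,s_{j-1}$ divide this interval into at most $2^{j-1}$ subintervals. On each of them, $\theta_j$ is a translate of $\theta_1$ with values in $[-R_j,R_j]$.

Let $\Theta$ be the set of $\theta_1$ such that $\theta_1$ and $\theta_1+R_j$ lie in the same subinterval. Up to finitely many points, $s_j=-$ on $\Theta$ and $s_j=+$ on $\Theta+R_j$. The length of $\Theta$ is at least $2R_1-2^{j-1}R_j$. These two sets therefore cover $[-R_1,R_1]$ except for a set of length at most
$$2R_1\big((1+5w)^J-1\big)\le40NJw\sigma\le10^{-3}\sigma .$$

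Let $\mathcal A$ be the set of inputs whose other coordinates are as above and for which $\theta_1\in\Theta$. The probabilities of $\mathcal A$ and $\mathcal A+R_jd$ sum to at least $0.998$ and differ by at most $10^{-3}$. Hence, with probability at least $0.49$,
$$y,y'\in\mathcal G,\qquad s_j(y)=-,\qquad s_j(y')=+. \tag{C.2}$$

**Part II: the surrogate cannot follow the flip.** Let $X$ and $f$ be the $\ell_{j,+}$ coordinates of $x^{(n)}$ and $F$. Since $3j\le n$, the event (C.2) implies $X(y)=0$ and $X(y')\ge1+4w-\gamma\ge1$.

The density of $y+sd$ relative to that of $y$ has second moment $\exp(s^2\|d\|^2/\sigma^2)$. Integration along lines and the Cauchy–Schwarz inequality give
$$\mathbb E|f(y')-f(y)|\le2\int_0^{R_j}\mathbb E\|DF(y+sd)\|\,ds\le2R_j\Gamma e^{2R_j^2/\sigma^2}\le0.003 .$$

Let $\pi=\mathbb P(|f(y)-X(y)|\ge1/3)$. On (C.2), at least one of the quantities
$$|f(y)-X(y)|,\qquad|f(y')-X(y')|,\qquad|f(y')-f(y)|$$
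is at least $1/3$. By the total variation bound and Markov's inequality,
$$0.49\le\pi+(\pi+0.001)+0.009 .$$
Thus $\pi\ge0.24$, and $\mathbb E|f(y)-X(y)|^2\ge1/40$.

Different values of $j$ involve different coordinates. At least $n/3-\log_2(10^4N(1+\sigma\Gamma))$ integers satisfy (C.1), and summing over them proves the theorem. ∎

## Appendix D. Proof of Theorem 3.5

The notation of this appendix is independent of Appendices B and C. IHT depends on $y$ only through $A^\top y$. For part (i) we may therefore project onto the range of $A$ and assume $m\le N$. Put $K=N$ if $\nu=1$, and $K=2k$ otherwise.

### D.1. Near-ties and their cost

A *history* is any sequence $T=(S_1,\dots,S_{t-1})$ of $k$-element subsets of $[N]$. With $P_S$ denoting coordinate projection, define
$$X_0=0,\qquad X_i=P_{S_i}(A^\top+EX_{i-1}),\qquad U=A^\top+EX_{t-1}.$$
If IHT has history $T$, then $u^{(t)}=Uy$. Denote the rows of $U$ by $U_i$.

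**Lemma D.1.** *For every history and every $K$-sparse $c$,*
$$\tfrac15\|c\|\le\Big\|\sum_ic_iU_i\Big\|\le2\|c\| .$$

*Proof.* Restricted isometry gives $\|X_i\|\le\sqrt{4/3}+\|X_{i-1}\|/3$, so $\|X_i\|\le\sqrt3$. It also gives $\|P_SEc\|\le\|c\|/3$ whenever $\operatorname{card}(S)\le k$. Hence $U^\top c=Ac+X_{t-1}^\top Ec$ differs from $Ac$ by at most $\|c\|/\sqrt3$. Finally, $\sqrt{2/3}-1/\sqrt3>1/5$ and $\sqrt{4/3}+1/\sqrt3<2$. ∎

A tie is a zero of $\langle\psi,y\rangle$ for one of the at most $N^2$ *tie vectors* $\psi=U_i\pm U_l$, $i<l$. These vectors have norm at least $1/5$, so ties have probability zero.

Given $T$ and $y$, scan the tie vectors in increasing order of $|\langle\psi,y\rangle|$, resolving equalities in a fixed order. Keep a vector if its distance from the span of those already kept is at least $\gamma_0=1/(10\sqrt N)$. For an integer $a$, let $D_T(a,y)$ be the number of kept vectors with $|\langle\psi,y\rangle|\le2^{-a}$. Set $\Lambda_0=\lceil\log_2(8\sqrt N)\rceil$.

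**Lemma D.2.** *Fix a history $T$ and a cube $Q$ of side $2^{-a}$. Let $\mathcal S=\{S(|Uy'|):y'\in Q\}$. Then, for every $y\in Q$,*
$$\log_2\operatorname{card}(\mathcal S)\le\nu D_T(a-\Lambda_0,y).$$

*Proof.* Let $I$ be the set of indices that belong to some but not all members of $\mathcal S$. Put $R=\operatorname{card}(I)$ and $D=D_T(a-\Lambda_0,y)$. We may assume $R\ge1$.

Over $Q$, each entry of $|Uy'|$ varies by at most $\varrho=2\sqrt m\,2^{-a}$, and so does the $k$th largest entry. At $y$, every entry indexed by $I$ is therefore within $2\varrho$ of the $k$th largest. Thus, for each pair of indices in $I$, one of their two tie vectors satisfies $|\langle\psi,y\rangle|\le4\varrho\le2^{-(a-\Lambda_0)}$. By the scanning rule, this vector is within $\gamma_0$ of the span of the first $D$ kept vectors.

Add one row $U_l$ with $l\in I$ to this span. We obtain a subspace of dimension at most $D+1$ that is within $\gamma_0$ of every $U_i$ with $i\in I$. Let $U_i'$ be the projection of $U_i$ onto it. Since $\gamma_0\|c\|_1\le\|c\|/10$, Lemma D.1 gives
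$$\tfrac1{10}\|c\|\le\Big\|\sum_{i\in I}c_iU_i'\Big\|\le2\|c\|\qquad\text{for all $K$-sparse }c\in\mathbb R^I. \tag{D.1}$$

All members of $\mathcal S$ agree outside $I$ and contain the same number $r\le k$ of elements of $I$. If $R\le K$, then (D.1) gives $R\le D+1$. Hence $\operatorname{card}(\mathcal S)\le\binom Rr\le2^{R-1}\le2^D$.

The remaining case is $R>K=2k$. Here (D.1) gives $D\ge2k-1\ge k$. By [6, Lemma 10.12], an $R$-element set with $R>k$ has at least $(R/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections have size less than $k/2$. By (D.1), the sums of the $U_i'$ over these subsets have norm at most $2\sqrt k$ and mutual distance at least $\sqrt k/10$. Comparing volumes,
$$(R/4k)^{k/2}\le41^{D+1}\le41^{2D}.$$
Consequently
$$\log_2\operatorname{card}(\mathcal S)\le k\log_2(eR/k)\le k\log_2(4e)+4D\log_241\le25D. \qquad ∎$$

We also need a small-ball estimate. Let $y$ be uniform on an axis-parallel cube of side $2^{-a}$. Suppose that each of $\psi_1,\dots,\psi_D$ is at distance at least $\gamma_0$ from the span of its predecessors. Then
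$$\mathbb P\big(|\langle\psi_i,y\rangle|\le\varepsilon_i2^{-a}\text{ for all }i\big)\le\prod_{i=1}^D20N\varepsilon_i. \tag{D.2}$$
Indeed, by the Cauchy–Binet formula, the matrix with rows $\psi_i$ has a $D\times D$ minor of modulus at least $(\gamma_0/\sqrt m)^D\ge(10N)^{-D}$. Conditioning on the remaining coordinates of $y$ and changing variables gives (D.2).

Now let $y$ be uniform on an arbitrary axis-parallel unit cube. For $a\ge0$, let $Q_a$ be the dyadic subcube of side $2^{-a}$ that contains $y$. Let $T_t=(S_1,\dots,S_t)$ be the history generated by IHT. With $H$ denoting entropy in bits, put
$$h_t(a)=H(T_t\mid Q_a),\qquad \Delta_t(a)=h_t(a)-h_{t-1}(a)=H(S_t\mid T_{t-1},Q_a)\in[0,N].$$

**Lemma D.3.** *For $\lambda\in(0,1)$ there is $C(\lambda)$ such that, for all integers $\Lambda\ge C(\lambda)\log N$, $a\ge0$ and $t\ge1$,*
$$\sum_{a'>a+\Lambda}\Delta_t(a')\le\frac\nu\lambda\big(h_{t-1}(a)+2^{-\Lambda/2}\big).$$

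*Proof.* For a history $T$ of length $t-1$, let
$$Y_T(y)=\sum_{a'>a+\Lambda}D_T(a'-\Lambda_0,y).$$
By Lemma D.2, the sum in the statement is at most $\nu\,\mathbb EY_{T_{t-1}}(y)$.

Condition on $Q_a$, and first fix $T$. A kept vector that is counted $j\ge1$ times in $Y_T$ satisfies $|\langle\psi,y\rangle|\le2^{-a-\Lambda+\Lambda_0-j}$. Sum over the possible ordered lists of such vectors and over their counts, and apply (D.2). This gives
$$\mathbb E\big[2^{\lambda Y_T}\mid Q_a\big]\le\sum_{D\ge0}\omega^D,\qquad\omega=20N^32^{\Lambda_0-\Lambda}\sum_{j\ge1}2^{-(1-\lambda)j}.$$
For $C(\lambda)$ large enough, $\omega\le2^{-\Lambda/2}/3$. The binary logarithm of the right-hand side is then at most $2^{-\Lambda/2}$.

Let $\pi(T)=\mathbb P(T_{t-1}=T\mid Q_a)$. By Jensen's inequality,
$$\mathbb E\big[\lambda Y_{T_{t-1}}+\log_2\pi(T_{t-1})\mid Q_a\big]\le\log_2\sum_T\pi(T)\,\mathbb E\big[2^{\lambda Y_T}\mid Q_a\big]\le2^{-\Lambda/2}.$$
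Averaging over $Q_a$ yields $\lambda\,\mathbb EY_{T_{t-1}}\le h_{t-1}(a)+2^{-\Lambda/2}$. ∎

### D.2. Proof of part (i)

**Part I: reduction to a cube.** Put $\rho_0=p\sigma/(4N)$. Adding to $y$ an independent uniform vector in $[0,\rho_0]^m$ changes its law by at most $p/4$ in total variation. Condition on the Gaussian part and divide the input by $\rho_0$. Since IHT is positively homogeneous, it suffices to treat an input that is uniform on an arbitrary unit cube.

**Part II: propagation of entropy.** Let $L=\log(nN/p)>1$. For a large constant $C_1$ depending only on $\alpha$, set
$$\lambda=e^{-\alpha/4},\quad\Lambda=\lceil C_1(\sqrt n+L)\rceil,\quad\mu=\frac\alpha{4\Lambda},\quad a_*=\Big\lceil(1+\alpha)^2\nu n+\frac{C_1L}\mu\Big\rceil .$$
With $z=1+\mu$, define
$$G_t=\sum_{a=0}^{a_*}z^a\big(h_t(a)+2^{-\Lambda/2}\big).$$
For every integer $a'\ge0$, summing a geometric series gives
$$z^{a'}\le z^\Lambda\Big(1+\mu\sum_{0\le a<a'-\Lambda}z^a\Big).$$
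Also, $z^\Lambda/\lambda\le e^{\alpha/2}\le1+\alpha$. Hence Lemma D.3 yields
$$\begin{aligned}
G_t-G_{t-1}&=\sum_{a'=0}^{a_*}z^{a'}\Delta_t(a')\le2N(a_*+1)+\mu z^\Lambda\sum_{a=0}^{a_*}z^a\sum_{a'>a+\Lambda}\Delta_t(a')\\
&\le2N(a_*+1)+\mu(1+\alpha)\nu\,G_{t-1}.
\end{aligned}$$
Since $h_0=0$, we have $G_0\le(a_*+1)z^{a_*}2^{-\Lambda/2}$. Iterating,
$$h_n(a_*)\le z^{-a_*}G_n\le(a_*+1)\,e^{\mu(1+\alpha)\nu n}\big(2^{-\Lambda/2}+2nNz^{-a_*}\big).$$
We have $\log z\ge\mu/(1+\alpha)$, and $\mu(1+\alpha)\nu n\le\sqrt n$ if $C_1\ge13$. Therefore
$$h_n(a_*)\le(a_*+1)\big(e^{\sqrt n}2^{-\Lambda/2}+2nNe^{-C_1L/2}\big)\le p/4 .$$
The last inequality holds for $C_1$ large enough, because $a_*=O(C_1^2nL^2/\alpha)$ and $nN/p=e^L$.

**Part III: from entropy to gaps.** Let $\hat T$ be a most likely value of $T_n$ given $Q_{a_*}$. Every distribution $\pi$ satisfies $1-\max\pi\le-\log_2\max\pi\le H(\pi)$. Thus $\mathbb P(T_n\ne\hat T)\le p/4$.

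Given $Q_{a_*}$, the $n$ iterations prescribed by $\hat T$ have at most $nN^2$ tie vectors. These are deterministic and have norm at least $\gamma_0$. Apply (D.2) to each of them, with $D=1$ and $\varepsilon_1=p/(80nN^3)$. Outside an event of probability $p/4$, all of them satisfy $|\langle\psi,y\rangle|\ge\varepsilon_12^{-a_*}$.

Undoing the scaling, we obtain with probability at least $1-p$ that
$$g^{(1:n)}\ge\frac{\sigma p^2}{320\,nN^4}\,2^{-a_*}.$$
Finally, for constants $C',C''$ depending only on $\alpha$,
$$a_*\le(1+3\alpha)\nu n+C'L(\sqrt n+L)\le(1+4\alpha)\nu n+C''L^2 .$$
Replacing $\alpha$ by $\alpha/4$ proves (i). ∎

### D.3. Proof of part (ii)

Assume $g^{(1:n)}\ge g_*$. Lemma D.1 gives $\|u^{(t)}\|_\infty\le2\|y\|$, and hence $\epsilon\le\|y\|$.

Write $\tilde x^{(t)}=\hat x^{(t)}+e^{(t)}$, where $\hat x^{(t)}=q(|\tilde u^{(t)}|)\odot\tilde u^{(t)}$. We prove by induction that $\hat x^{(t)}$ is supported in $S_t$ and that
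$$\|\hat x^{(t)}-x^{(t)}\|\le\epsilon/2,\qquad\|e^{(t)}\|_1\le\epsilon/2 .$$
At $t=0$ all these vectors are zero. Suppose the claim holds at $t-1$. For every $S$ with at most $k$ elements, restricted isometry gives
$$\|P_S(\tilde u^{(t)}-u^{(t)})\|\le\tfrac13\|\hat x^{(t-1)}-x^{(t-1)}\|+\tfrac13\|e^{(t-1)}\|_1\le\epsilon/3 .$$
Thus the entries of $|\tilde u^{(t)}|$ have the same order as those of $|u^{(t)}|$, are separated by at least $g_*/2$, and are at most $3\|y\|$. This proves the claims about $\hat x^{(t)}$. By Proposition 3.2(i) and the bound on $\tau$,
$$\|e^{(t)}\|_1\le3N^2\|y\|\,e^{-g_*/(2\tau)}\le\epsilon/2 .$$
This completes the induction, and the triangle inequality gives (ii). ∎

## References

[1] E. Aigner-Horev, D. Hefetz, and M. Trushkin, *Smoothed analysis in compressed sensing*, arXiv:2505.05188, 2025.

[2] J. Antczak, J. Wojciechowicz, K. Książek, M. Mazur, Ł. Struski, and J. Tabor, *Fast LapSum: Exact differentiable top-k at million scale*, arXiv:2608.06912, 2026.

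[3] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006).

[4] T. Blumensath and M. E. Davies, *Iterative hard thresholding for compressed sensing*, Appl. Comput. Harmon. Anal., 27 (2009).

[5] I. Daubechies, R. DeVore, C. S. Güntürk, and V. Vaishampayan, *A/D conversion with imperfect quantizers*, IEEE Trans. Inform. Theory, 52 (2006).

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[7] K. Gregor and Y. LeCun, *Learning fast approximations of sparse coding*, ICML, 2010.

[8] A. T. Le, *Training non-differentiable networks via optimal transport*, arXiv:2605.01928, 2026.

[9] L. R. Marino, *General theory of metastable operation*, IEEE Trans. Comput., C-30 (1981).

[10] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman, *Gradients are not all you need*, arXiv:2111.05803, 2021.

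[11] S. Mohammad-Taheri, M. J. Colbrook, and S. Brugiapaglia, *Deep greedy unfolding: Sorting out argsorting in greedy sparse recovery algorithms*, arXiv:2505.15661, 2025.

[12] P. Orponen, *The computational power of discrete Hopfield nets with hidden units*, Neural Comput., 8 (1996).

[13] A. Paulus, A. R. Geist, V. Musil, S. Hoffmann, O. Beker, and G. Martius, *SoftJAX & SoftTorch: Empowering automatic differentiation libraries with informative gradients*, arXiv:2603.08824, 2026.

[14] F. Petersen, C. Borgelt, H. Kuehne, and O. Deussen, *Monotonic differentiable sorting networks*, ICLR, 2022.

[15] S. Prillo and J. Eisenschlos, *SoftSort: A continuous relaxation for the argsort operator*, ICML, 2020.

[16] D. Russo and J. Zou, *Controlling bias in adaptive data analysis using information theory*, AISTATS, 2016.

[17] M. E. Sander, J. Puigcerver, J. Djolonga, G. Peyré, and M. Blondel, *Fast, differentiable and sparse top-k: A convex analysis perspective*, ICML, 2023.

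[18] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004).

[19] Ł. Struski, M. B. Bednarczyk, I. T. Podolak, and J. Tabor, *LapSum – One method to differentiate them all: Ranking, sorting and top-k selection*, ICML, 2025.

[20] D. W. Tank and J. J. Hopfield, *Simple "neural" optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit*, IEEE Trans. Circuits Syst., 33 (1986).
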